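# Learning Every Density Level Without Learning the Distribution – A Separation and Its Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-David and Lindenbaum proposed learning the high-density areas of a distribution, relative to a known reference measure, as an easier substitute for learning the distribution. We ask whether it is still easier when one sample size must serve for every threshold and every reference measure, and errors are charged by excess mass. A uniform VC bound on all these levels is known to make the distributions themselves learnable.

We show that uniform *learnability* of the levels does not. We construct a class of distributions on a countable domain whose every level, relative to every known reference measure, can be learned from $m$ examples with expected loss at most $15/m$. Yet, at every sample size, every estimator of the distribution has worst-case expected total variation error $1$.

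We also determine the size of this gap on a domain of $N$ points, up to a triply logarithmic factor. Fix a small accuracy, and let $m$ lie between a large constant and $\sqrt N$. In the worst case, passing from levels to distributions multiplies the sample size by $\Omega(\log\log N/\log\log\log N)$ and by $O(\log\log N)$. If only thresholds up to $R\ge2$ are learnable, both bounds grow by a term of order $\log N/\log R$.

**Keywords**
Learning theory, density levels, excess mass, density estimation, un-supervised learning.

## 1 Introduction

Unlabeled data are often consulted only to learn where they exceed some baseline. An epidemiologist looks for the groups in which cases are more frequent than the census predicts. An engineer looks for the conditions under which failures outnumber those of a simulation. The discriminator of an adversarial network looks for the points that the data favor more than the current generator does. Baselines are frequently revised, so one would like a student that can answer such a question whatever baseline it is handed.

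Ben-David and Lindenbaum [BL97] formalized the task for one baseline. The student knows a reference distribution $\mu$, a threshold $r$, and a class containing the unknown distribution $D$. From examples of $D$ it must approximate the set on which $dD/d\mu\ge r$. They showed that this is possible when these sets have finite VC-dimension, and argued that it asks for less than density estimation does.

For a single $\mu$ this is easy to believe, since $D$ may live on a set that $\mu$ hardly notices. Once all baselines are allowed, the known results point the other way. A common VC bound on the levels, over all baselines, says that the densities form a VC-subgraph class. Such a class is learnable in Hellinger distance, and hence in total variation, by the $\rho$-estimators of Baraud, Birgé and Sart [BBS17, BB18]. Gerber and Polyanskiy [GP24] show, for several smooth and discrete classes, that training a test which uses the optimal number of fresh observations costs as much as density estimation. For labeled data and a fixed class of tests, Casacuberta et al. [CGK+26] prove an equivalence between discriminating and imitating.

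Boosting gives a general way to turn discriminators into a density estimate [GE18, CN19]. Under a weak learning assumption, Cranko and Nock bound the number of rounds in proportion to the initial Kullback–Leibler divergence, which is at most $\ln N$ on $N$ points. They obtain a bound logarithmic in this divergence under a further assumption on the error of the learned density ratios. These results do not tell us whether the dependence on the domain belongs to the method or to the problem. We know of no earlier lower bound that applies to all estimators.

We show that it belongs to the problem. Our starting point is a dichotomy. A baseline that is far from $D$, on a logarithmic scale, poses an easy question. A baseline that is close to $D$ poses a hard one, but its closeness is itself information about $D$. We build a class in which this information, together with a few examples, always suffices for the question asked.

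Section 2 sets up the model and explains our choice of loss. Section 3 proves that, on $N$ points and at fixed accuracy, learning the levels up to threshold $R$ from $m$ examples allows density estimation from $O(m(\log N/\log R+\log\log N))$ examples. Section 4 presents the class and its student. Section 5 proves the separation (Theorem 3) and shows that the bound of section 3 is nearly tight (Theorem 5). All results concern sample size only; we make no claims about running time.

## 2 Learning levels relative to every reference measure

The domain $\mathcal X$ is finite or countable, and $\log$ is to base 2. The *overlap* of two distributions is $\sum_x\min\{Q(x),D(x)\}$. Their total variation distance, $\mathrm{TV}(Q,D)$, is one minus their overlap.

**Definition 1:** A **baseline** is a finite measure $\nu$ with $\nu(x)>0$ for all $x$. Its **height** is $\nu(\mathcal X)$. The $\nu$-**level** of a distribution $D$ is $D_\nu^+=\{x: D(x)\ge\nu(x)\}$, and the **loss** of a hypothesis $h\subseteq\mathcal X$ is
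$$L(h)=\sum_{x\in h\,\Delta\, D_\nu^+}|D(x)-\nu(x)|.$$

Write $\nu=r\mu$, where $\mu$ is a distribution and $r$ is the height. Then $D_\nu^+$ is the $r^+$-level of [BL97], and $L$ is their loss $L_1$. It is also the deficit in excess mass [P95]. Directly from the definition,
$$L(h)\le \nu(h)+D(D_\nu^+\setminus h),\qquad L(h)=L(\emptyset)+\nu(h)-D(h),\qquad L(\emptyset)\le1. \tag{1}$$

**Definition 2:** For a class $\mathcal D$ of distributions and $R\le\infty$, let
$$\mathrm{lev}_R(\mathcal D,m)=\sup_{\nu:\ \nu(\mathcal X)\le R}\ \inf_h\ \sup_{D\in\mathcal D}\ \mathbb E\,L\big(h(x_1,\dots,x_m)\big),$$
$$\mathrm{est}(\mathcal D,n)=\inf_Q\ \sup_{D\in\mathcal D}\ \mathbb E\,\mathrm{TV}\big(Q(x_1,\dots,x_n),D\big).$$
The examples are drawn independently from $D$. A **student** $h$ is any map from samples to sets, and may depend on $\nu$. An **estimator** $Q$ is any map from samples to distributions.

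**Observation 1:**

1. $\mathrm{lev}_\infty(\mathcal D,m)\le2\,\mathrm{est}(\mathcal D,m)$, because $L(Q_\nu^+)\le\|Q-D\|_1$.
2. A student may be assumed to satisfy $\nu(h)\le1$. By (1), any other output is worse than $\emptyset$.
3. Allowing baselines to vanish at some points does not change $\mathrm{lev}_R$, because $L(h)$ is 1-Lipschitz in $\nu$ for the $\ell_1$ norm.

Our subject is the converse of the first item.

### 2.1 Excess mass vs. $(\epsilon,\rho)$-closeness

Most of [BL97] uses a more lenient criterion. A hypothesis is $(\epsilon,\rho)$-*close* to the level if the misclassified points whose density differs from $r$ by more than $\rho$ have $\mu$-measure at most $\epsilon$. This holds whenever $L(h)\le\epsilon\rho$, so our students are successful in that sense too.

Under the lenient criterion no useful converse exists. Every class on $N$ points can be estimated to constant accuracy from $O(N)$ examples, and learnability of its levels need not improve on this.

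**Claim 1:** For all $\epsilon,\delta,\rho\in(0,1)$ there is $c>0$ such that, for all large $N$, some class $\mathcal D$ on $N$ points has the following properties. For every baseline, one example yields an $(\epsilon,\rho)$-close hypothesis with probability exceeding $1-\delta$. Yet $\mathrm{est}(\mathcal D,\lfloor cN\rfloor)\ge1/5$.

The proof is in Appendix A. From here on we use the loss $L$.

## 3 From density levels to distributions

We begin with the positive result. We read $\log N/\log\infty$ as $0$.

**Theorem 1:** For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $|\mathcal X|=N\ge4$ and $2\le R\le\infty$. If $\mathrm{lev}_R(\mathcal D,m)<\epsilon$, then
$$\mathrm{est}(\mathcal D,n)\le9\epsilon^{1/3}\qquad\text{for all}\qquad n\ge C_\epsilon\, m\left(\frac{\log N}{\log R}+\log\log N\right).$$

The proof waits until a new batch of examples carries little information. This use of the chain rule is familiar from Bayesian density estimation [YB99] and correlation rounding [RT12]. The doubly logarithmic term comes from applying it to the *probability* of a fresh point, which has only $O_\epsilon(\log N)$ relevant values.

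**Proof:** Put $\lambda=\epsilon^{1/3}$. We may assume $\lambda<1/9$. If $R=\infty$, replace it by $\max\{N,\lambda^{-2}\}$.

The estimators form a compact convex set. The average risk is continuous and convex in the estimator, and linear in the prior. By the minimax theorem [F53], it therefore suffices to find an estimator for each finitely supported prior on $\mathcal D$.

Draw $D$ from the prior. Then draw from $D$ a point $Y$ and batches $B_1,B_2,\dots$ of $m$ examples each. Let $S_t=(B_1,\dots,B_t)$. Once $t$ is chosen, we write $S=S_t$, $B=B_{t+1}$ and $\mu_S(x)=\Pr[Y=x\mid S]$. Measuring information in nats, the chain rule gives
$$\sum_{t\ge0} I(Y;B_{t+1}\mid S_t)\le\ln N. \tag{2}$$

Suppose first that $R<\lambda^{-2}$. Choose $t\le\lambda^{-2}\ln N$ with $I(Y;B\mid S)\le\lambda^2$. Let $h$ be the output on $B$ of a student for the baseline $\mu_S$. By (1),
$$\mathrm{TV}(\mu_S,D)=L(\emptyset)=L(h)+D(h)-\mu_S(h).$$
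Pinsker's inequality gives $\mathbb E[D(h)-\mu_S(h)]\le\lambda$. So $\mu_S$ has expected error at most $\lambda^3+\lambda$. As $\log R=O_\epsilon(1)$, the sample size is as claimed.

Now suppose that $R\ge\lambda^{-2}$. Let $\Gamma$ consist of $0$ and of the powers $(1-\lambda)^i$, $i\ge0$, that are at least $\lambda/(2N)$. Then $|\Gamma|\le2+\lambda^{-1}\ln(2N/\lambda)$. Let $U$ be $D(Y)$ rounded down to $\Gamma$. We have $U\ge(1-\lambda)D(Y)$ unless $D(Y)<\lambda/N$, an event of probability at most $\lambda$.

The chain rule also gives $\sum_t I(U;B_{t+1}\mid Y,S_t)\le\ln|\Gamma|$. Together with (2), this shows that some $t\le\lambda^{-4}\ln|\Gamma|+\lambda^{-1}\ln N/\ln R$ satisfies
$$I(U;B\mid Y,S)\le\lambda^4\qquad\text{and}\qquad I(Y;B\mid S)\le\lambda\ln R. \tag{3}$$

Let $g_S(x)$ be the largest $u\in\Gamma$ with $\Pr[U\ge u\mid Y=x,S]\ge\lambda$, or $0$ if $\mu_S(x)=0$. Then $\Pr[U>g_S(Y)]\le\lambda$. Consider the baseline
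$$\nu(x)=\min\{(1-\lambda)g_S(x),\ R\mu_S(x)\}.$$
Its height is at most $R$. Let $h$ be the output of its student on $B$, so that $\nu(h)\le1$ and $\mathbb E L(h)\le\lambda^3$. We make two estimates.

- *The point $Y$ usually lies in $h$.* Let $E$ be the event that $Y\notin h$ and $U\ge g_S(Y)$. On $E$ we have $\nu(Y)\le(1-\lambda)D(Y)$. Hence
$$\lambda\Pr[E]\le\mathbb E\sum_{x\notin h}(D(x)-\nu(x))_+\le\lambda^3.$$
If $U$ and $B$ were independent given $(Y,S)$, the probability of $E$ would be at least $\lambda\Pr[Y\notin h]$. By (3) and Pinsker's inequality, making them independent changes it by at most $\lambda^2$. Therefore $\Pr[Y\notin h]\le2\lambda$.

- *The cap $R\mu_S$ is rarely active.* Let $h'=\{x\in h:\nu(x)=R\mu_S(x)\}$. Then $\mu_S(h')\le1/R$. Apply the inequality $\mathbb E_Pf\le \mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^f$ to $f=\frac12\ln R\cdot\mathbf 1[Y\in h']$. Here $P$ is the law of $(S,Y,B)$, and $P'$ makes $Y$ and $B$ independent given $S$. We get
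$$\tfrac12\ln R\cdot\Pr[Y\in h']\le\lambda\ln R+\ln(1+R^{-1/2})\le\lambda\ln R+\lambda.$$
Since $\ln R>2$, it follows that $\Pr[Y\in h']\le3\lambda$.

Let $Q$ be any distribution with $Q\ge\nu$ on $h$. One exists because $\nu(h)\le1$. With probability at least $1-7\lambda$ we have $Y\in h\setminus h'$ and $(1-\lambda)D(Y)\le U\le g_S(Y)$. In that case $Q(Y)\ge(1-\lambda)^2D(Y)$. So the expected overlap, $\mathbb E\min\{1,Q(Y)/D(Y)\}$, is at least $1-9\lambda$. The estimator uses $(t+1)m$ examples. □

## 4 A class whose levels are all easy

The proof above shows what a separating example must do. If the value $D(Y)$ could be guessed from $Y$, a baseline placed just below the guess would extract the distribution from the student. We therefore hide this value, and we do so at many scales at once.

Fix an integer $J\ge5$, and put
$$k=2^J,\qquad \eta=\frac1{80J^6}.$$
The unknown parameter is a vector $\theta\in\mathbb F_2^k$.

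**Definition 3:** A **probe** of length $\ell$ for $\theta$ is a random pair $u=(A,y)$, generated as follows.

1. $A$ is an $\ell\times k$ matrix over $\mathbb F_2$ with independent columns. Each column is drawn uniformly with probability $1/(2J)$, and is set to zero otherwise.
2. Independently, $T$ is uniform in $\{1,\dots,\ell\}$, and $e$ is uniform among the vectors in $\mathbb F_2^\ell$ whose first nonzero entry is in position $T$.
3. $y=A\theta+e$.

The index $T$ is not shown in the probe. It equals $T_\theta(u)$, the first position at which $y$ and $A\theta$ differ.

**Definition 4:** An example of $D_\theta$ is a tuple $x=(z,u_1,\dots,u_J)$ with independent entries. The **view** $z\in\{0,1,*\}^k$ is obtained by erasing each coordinate of $\theta$ independently with probability $\eta$. The entry $u_j$ is a probe of length $2^j$ for $\theta$. Let $\mathcal X_J$ be the set of all tuples of this format, and let $\mathcal D_J=\{D_\theta:\theta\in\mathbb F_2^k\}$.

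Note that $\log|\mathcal X_J|\le2k+2k(k+1)\le4^{J+1}$. A probe with $y\ne A\theta$ has probability $\Pr[A]\,\ell^{-1}2^{T_\theta(u)-\ell}$. Thus, on the support of $D_\theta$,
$$D_\theta(x)=\pi(x)\,2^{T_\theta(u_1)+\dots+T_\theta(u_J)}, \tag{4}$$
where $\pi$ is a positive function on $\mathcal X_J$ that does not depend on $\theta$.

**Theorem 2:** For all $J\ge5$ and $m\ge1$, $\ \mathrm{lev}_\infty(\mathcal D_J,m)\le15/m$.

We need three lemmas. The first says that a rule for guessing $T$ can work for only few parameters. Its proof is the second-moment argument behind the leftover hash lemma [ILL89], in the list-decoding form of [TZ04]. Sparse random parities were used to detect Hamming distance in [KOR00].

**Lemma 1:** Assign to each pair $u=(A,y)$ of length $\ell$ a set $I(u)\subseteq\{1,\dots,\ell\}$ of size at most $\ell/(2J^2)$. Then the set
$$\Theta=\{\theta:\ \Pr_\theta[T\in I(u)]\ge J^{-2}\}$$
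has at most $2^{5J^2\ell}$ members.

**Proof:** If $\ell<2J^2$, every $I(u)$ is empty, and so is $\Theta$. Otherwise $2^{-\ell}\le\ell^{-2}\le J^{-4}/4$. Suppose that $\Theta$ contains $4^\ell$ vectors at pairwise Hamming distance at least $4J\ell$.

Let $P_0$ be the law under which $A$ is as in Definition 3 and $y$ is uniform and independent of $A$. Given $T=t$, a probe for $\theta$ has density $\phi_{\theta,t}=2^t\,\mathbf 1[T_\theta(u)=t]$ with respect to $P_0$. Hence $\mathbb E_0\phi_{\theta,t}^2\le2^\ell$.

Take two of the separated vectors, $\theta$ and $\theta'$. If some column on which they differ is drawn uniformly, then $y+A\theta$ and $y+A\theta'$ are independent and uniform under $P_0$. Otherwise these two vectors are equal and uniform. The latter case has probability at most $(1-\frac1{2J})^{4J\ell}\le4^{-\ell}$. Therefore
$$\mathbb E_0\,\phi_{\theta,t}\phi_{\theta',t}\le1+2^{-\ell}.$$

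Let $\bar\phi_t$ be the average of $\phi_{\theta,t}$ over the $4^\ell$ vectors. Then $\mathbb E_0(\bar\phi_t-1)^2\le2^{1-\ell}\le J^{-4}/2$. So the law with density $\bar\phi_t$ is at total variation distance less than $J^{-2}/2$ from $P_0$. The average of $\Pr_\theta[T\in I(u)]$ over these vectors is consequently less than
$$\frac1\ell\sum_{t=1}^\ell P_0[t\in I(u)]+\frac1{2J^2}\le\frac1{J^2}.$$
This contradicts their membership in $\Theta$.

A maximal separated subset of $\Theta$ thus has fewer than $4^\ell$ members, and the balls of radius $4J\ell$ around them cover $\Theta$. Hence
$$|\Theta|\le4^\ell(k+1)^{4J\ell}\le2^{(4J^2+4J+2)\ell}\le2^{5J^2\ell}.\qquad\square$$

The next lemma makes precise the dichotomy of the introduction. If a baseline predicts the probability of an example well, then the baseline and the example together give a short description of $\theta$.

**Lemma 2:** For every baseline $\nu$ there are positive distributions $w_x$ on $\mathbb F_2^k$, one for each $x\in\mathcal X_J$, with the following property. For every $\theta$, with probability at least $1-1/J$ over $x\sim D_\theta$,
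$$\log\frac1{w_x(\theta)}\le40J^4\,(1+G(x)),\qquad\text{where }\ G(x)=\left|\log\frac{D_\theta(x)}{\nu(x)}\right|.$$

**Proof:** Let $g=\log(\nu/\pi)$, and let $x_{-j}$ denote $x$ without its $j$-th probe. Put $\Delta_j=(2^jJ^{-2}-2)/4$. For each $j$, each $x_{-j}$ and each integer $0\le b\le2k$, define
$$I(u)=\{t\in\{1,\dots,2^j\}:\ |t+b-g(x_{-j},u)|\le\Delta_j\}.$$
This set has at most $2\Delta_j+1=2^j/(2J^2)$ members. Let $\Theta(j,b,x_{-j})$ be the corresponding set of Lemma 1.

A point $x$ determines $J(2k+1)$ such sets. Add the whole cube to the list, which then has at most $4^J$ entries. Let $w_x$ be the average of the uniform distributions on the nonempty entries. If $\theta$ belongs to an entry $\Theta$, then
$$\log(1/w_x(\theta))\le2J+\log|\Theta|. \tag{5}$$

Now fix $\theta$, and let $b_j=\sum_{i\ne j}T_\theta(u_i)$. Call $j$ *bad* if $G(x)\le\Delta_j$ and $\theta\notin\Theta(j,b_j,x_{-j})$. Condition on $x_{-j}$. This fixes $b_j$ and decides the second requirement. By (4), the first requirement says exactly that $T_\theta(u_j)\in I(u_j)$. By the definition of $\Theta$, the index $j$ is bad with probability at most $J^{-2}$. So, with probability at least $1-1/J$, no index is bad.

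Suppose that no index is bad, and put $a=(4G(x)+2)J^2$. The condition $G(x)\le\Delta_j$ is equivalent to $2^j\ge a$. If $a\le k$, choose $j$ with $a\le2^j<2a$. Then $\theta\in\Theta(j,b_j,x_{-j})$, a set of size at most $2^{10J^2a}$. If $a>k$, the whole cube obeys the same size bound. In both cases (5) gives
$$\log(1/w_x(\theta))\le2J+10J^2a\le40J^4(1+G(x)).\qquad\square$$

The third lemma says that one more view shortens any description by the factor $\eta$.

**Lemma 3:** For a positive distribution $w$ on $\mathbb F_2^k$ and a view $z$, there is a distribution $w^z$ such that, for every $\theta$ and a random view $z$ of $\theta$,
$$\mathbb E\log\frac1{w^z(\theta)}=\eta\log\frac1{w(\theta)}.$$

**Proof:** Generate a vector from left to right. Copy each unerased coordinate from $z$. Draw each erased coordinate from its conditional law under $w$, given the preceding coordinates. Let $w^z$ be the law of the result. If $z$ is a view of $\theta$, then
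$$\log\frac1{w^z(\theta)}=\sum_{i:\,z_i=*}\log\frac1{w(\theta_i\mid\theta_1,\dots,\theta_{i-1})}.$$
Each term is present with probability $\eta$, and all $k$ terms sum to $\log(1/w(\theta))$. □

**Proof of Theorem 2:** Fix a baseline $\nu$. For $m\le2$, output $\emptyset$. For $m>J+2$, output the exact level if the views reveal all of $\theta$, and $\emptyset$ otherwise. The expected loss is then at most $2^J\eta^m\le(2\eta)^m\le1/m$.

It remains to treat $m=p+2$ with $1\le p\le J$. The student proceeds as follows.

1. Form $w=\frac1p\sum_{i=1}^pw_{x_i}$.
2. Let $w'=w^z$, where $z$ is the view in $x_{p+1}$. Let $\hat\theta$ maximize $w'$, and let $Q=\sum_{\theta'}w'(\theta')D_{\theta'}$.
3. If $\hat\theta$ agrees with the unerased coordinates of the view in $x_{p+2}$, output the $\nu$-level of $D_{\hat\theta}$. Otherwise output $h=\{x:Q(x)\ge J\nu(x)\}$.

If $\hat\theta=\theta$, the loss is zero. A wrong $\hat\theta$ passes the test of step 3 with probability at most $\eta$, and then the loss is at most $2$. Also, $\nu(h)\le1/J$. By (1), the expected loss is at most
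$$2\eta+1/J+\Pr[M],$$
where $x_0\sim D_\theta$ is a fresh example and $M$ is the event
$$\hat\theta\ne\theta,\qquad D_\theta(x_0)\ge\nu(x_0),\qquad Q(x_0)<J\nu(x_0).$$

Write
$$H(x)=\log\frac1{w_x(\theta)},\qquad H^*=\min_{1\le i\le p}H(x_i),\qquad \sigma=\log\frac1{w'(\theta)}.$$
We have $\log(1/w(\theta))\le\log J+H^*$. By Lemma 2, and by Lemma 3 with Markov's inequality, each of the following fails with probability at most $1/J$:
$$H(x_0)\le40J^4(1+G(x_0)),\qquad \sigma\le J\eta\,(\log J+H^*). \tag{6}$$

Suppose that $M$ and (6) hold. Since $\hat\theta\ne\theta$, we have $w'(\theta)\le1/2$, that is, $\sigma\ge1$. Since $Q\ge2^{-\sigma}D_\theta$, the last two conditions of $M$ give $G(x_0)<\sigma+\log J$. Hence $1+G(x_0)\le J\sigma$, and (6) yields
$$H(x_0)\le40J^5\sigma\le\tfrac12(\log J+H^*).$$
Moreover, $\sigma\ge1$ and (6) force $\log J+H^*\ge80J^5$, so $H^*>\log J$. We conclude that $H(x_0)<H^*$.

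The variables $H(x_0),\dots,H(x_p)$ are independent and identically distributed. The first is strictly the smallest with probability at most $1/(p+1)$. The expected loss is therefore at most
$$2\eta+\frac3J+\frac1{p+1}\le\frac5p\le\frac{15}m.\qquad\square$$

## 5 Sample-Complexity Lower Bounds

We first show that $\mathcal D_J$ is hard to estimate. A small sample leaves many coordinates of $\theta$ untouched, whereas a fresh example displays almost all of them.

**Lemma 4:** If $n\le J/(20\log J)$, then $\mathrm{est}(\mathcal D_J,n)\ge1-\exp(-2^{J/2}/4)$.

**Proof:** Draw $\theta$ uniformly. Let $W$ be the set of coordinates that are erased in all $n$ views and whose columns are zero in all the probes. Coordinates belong to $W$ independently, each with probability at least
$$\left(\eta\left(1-\tfrac1{2J}\right)^J\right)^n\ge(\eta/2)^n\ge J^{-10n}\ge2^{-J/2}.$$
The likelihood of the sample does not depend on $\theta_W$. So, given the sample, $\theta_W$ is uniform.

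Fix the sample and the estimate $Q$. Let $Q'$ and $P_\theta$ be the laws of $z_W$ under $Q$ and under $D_\theta$. Passing to marginals can only increase the overlap. Using $\min\{a,b\}\le\sqrt{ab}$ and the Cauchy–Schwarz inequality, the conditional expected overlap is at most
$$\sum_v\sqrt{Q'(v)}\ \mathbb E\sqrt{P_\theta(v)}\le\Big(\sum_v\big(\mathbb E\sqrt{P_\theta(v)}\big)^2\Big)^{1/2}=\Big(\eta+\frac{1-\eta}2\Big)^{|W|/2}\le(3/4)^{|W|}.$$
The equality holds because the sum factors over the coordinates of $W$. Finally, $\mathbb E(3/4)^{|W|}\le\exp(-k2^{-J/2}/4)$. □

Combining this lemma with Theorem 2 gives our main result.

**Theorem 3:** There is a countable class $\mathcal D$ of distributions on a countable domain such that, for all $m,n\ge1$,
$$\mathrm{lev}_\infty(\mathcal D,m)\le\frac{15}m\qquad\text{and}\qquad\mathrm{est}(\mathcal D,n)=1.$$
In particular, for every reference measure of full support and every threshold, any $m>15/(\epsilon\delta\rho)$ examples yield an $(\epsilon,\rho)$-close hypothesis with probability exceeding $1-\delta$.

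**Proof:** Let $\mathcal D=\bigcup_{J\ge5}\mathcal D_J$, on the disjoint union of the domains $\mathcal X_J$. Any example reveals $J$, and the student applies Theorem 2 to the restriction of $\nu$ to $\mathcal X_J$. For fixed $n$, Lemma 4 with $J\to\infty$ gives $\mathrm{est}(\mathcal D,n)=1$. The last assertion is Markov's inequality applied to $L(h)$. □

**Remark:** The levels of this class have infinite VC-dimension relative to every reference measure of full support. For small thresholds, the levels of $\mathcal D_J$ are the supports. These shatter $k$ points: let the $i$-th point have $z_i=1$, all other coordinates erased, all matrices zero and all vectors $y$ nonzero. The learnability in Theorem 3 is thus beyond the reach of the VC condition of [BL97].

We next account for the term $\log N/\log R$ in Theorem 1. For bounded heights there is a much simpler example. Equip $\mathbb F_q^{2d}$ with a nondegenerate alternating bilinear form. A subspace $V$ is *Lagrangian* if $V=V^\perp$, in which case it has dimension $d$.

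**Theorem 4:** Let $\mathcal L$ be the class of uniform distributions on the Lagrangian subspaces of $\mathbb F_q^{2d}$. Then
$$\mathrm{lev}_R(\mathcal L,m)\le Rq^{-m}\qquad\text{and}\qquad\mathrm{est}(\mathcal L,d-1)\ge1-2/q.$$

**Proof:** The student outputs
$$h=\{y:\ \nu(y)\le q^{-d}\ \text{ and }\ y\perp x_1,\dots,x_m\}.$$
If the target is uniform on $V$, then $h\cap V$ is exactly its level, so $L(h)=\nu(h\setminus V)$. A point outside $V=V^\perp$ is orthogonal to a random point of $V$ with probability $1/q$. This proves the first bound.

For the second, draw $V$ uniformly and let $V_0$ be the span of the $d-1$ examples. Given the sample, $V/V_0$ is a uniform Lagrangian subspace of $V_0^\perp/V_0$. That space has dimension $2j$ for some $j\ge1$, and its isometries act transitively on its nonzero vectors. So each point outside $V_0$ lies in $V$ with probability at most $(q^j-1)/(q^{2j}-1)<1/q$. The overlap of an estimate $Q$ with the target is at most $|V_0|/|V|+Q(V\setminus V_0)$, whose expectation is at most $2/q$. □

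Both examples use a constant number of examples for the levels. To see that the gap multiplies the sample size, we take independent copies. Let $\mathcal D^{(s)}$ consist of the distributions $D(i,x)=D_i(x)/s$ on $\{1,\dots,s\}\times\mathcal X$, where $D_1,\dots,D_s\in\mathcal D$.

**Lemma 5:** Let $\mathcal D$ be a finite class on a finite domain, let $0<\tau<1$, and let $m\ge2/\tau$. If $\mathrm{lev}_{R/\tau}(\mathcal D,m)\le\tau$ and $\mathrm{est}(\mathcal D,n)\ge0.99$, then
$$\mathrm{lev}_R(\mathcal D^{(s)},2sm)\le3\tau\qquad\text{and}\qquad\mathrm{est}(\mathcal D^{(s)},\lfloor sn/10\rfloor)\ge0.6.$$

**Proof:** The loss for $\nu$ is the average, over the blocks $i$, of the losses for the baselines $s\,\nu(i,\cdot)$. At most a $\tau$ fraction of these have height above $R/\tau$. By Chebyshev's inequality, a given block receives fewer than $m$ examples with probability at most $2/m\le\tau$. Output $\emptyset$ on blocks of either kind, and use the student for $\mathcal D$ on the rest. This proves the first bound.

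For the second, draw the $D_i$ independently from a least favorable prior for $n$ examples. Condition on the numbers of examples in the blocks, which are independent of the $D_i$. At most $s/10$ blocks receive more than $n$ examples. Give each of the other blocks extra examples until it has exactly $n$.

For such a block, let $\omega_i$ be the largest expected overlap of a distribution with $D_i$, conditional on the data. Then $\mathbb E\omega_i\le0.01$, so $\Pr[\omega_i>0.1]\le0.1$. A block with $\omega_i\le0.1$, to which the estimate assigns mass $q_i$, contributes at most $0.1(q_i+1/s)$ to the conditional expected overlap. Any other block contributes at most $1/s$. The expected overlap is therefore at most $0.2+0.1+0.1=0.4$. □

Let $n^*(N,R,m,\epsilon)$ be the least $n$ such that every class on $N$ points with $\mathrm{lev}_R(\mathcal D,m)<\epsilon$ satisfies $\mathrm{est}(\mathcal D,n)\le1/2$.

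**Theorem 5:** For every $0<\epsilon\le10^{-4}$ there are positive constants $c,C,m_0$ such that, whenever $m_0\le m\le\sqrt N$ and $2\le R\le\infty$,
$$c\,m\left(\frac{\log N}{\log R}+\frac{\log\log N}{\log\log\log N}\right)\le n^*(N,R,m,\epsilon)\le C\,m\left(\frac{\log N}{\log R}+\log\log N\right).$$

**Proof:** The upper bound is Theorem 1, since $9\epsilon^{1/3}<1/2$.

For the lower bound, put $\tau=\epsilon/4$, $m_1=\lceil15/\tau\rceil$ and $s=\lfloor m/(2m_1)\rfloor$. Taking $m_0$ large makes $N$ large and $s=\Omega_\epsilon(m)$. We apply Lemma 5, with $m_1$ in place of $m$, to two classes on at most $\sqrt N$ points, and pad the domain with unused points.

- Take $\mathcal D_J$, with $J$ the largest integer satisfying $4^{J+1}\le\frac12\log N$. Theorem 2 and Lemma 4 give $n^*=\Omega(sJ/\log J)$. This is the second term.
- For finite $R$, take the class $\mathcal L$, where $q$ is a power of two between $R/\tau^2$ and $2R/\tau^2$, and $d=\lfloor\log N/(4\log q)\rfloor$. If $d\ge2$, Theorem 4 gives $n^*>s(d-1)/10=\Omega_\epsilon(m\log N/\log R)$. If $d<2$, then $\log N/\log R=O_\epsilon(1)$, and the second term dominates.

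The larger of the two bounds is at least half their sum. □

For fixed $R$ the bounds match. Thus the factor $\log N$ that boosting pays is necessary in the worst case, for every estimator. For $R=\infty$ they differ by a factor of $\log\log\log N$, and we have not determined which of them is tight.

## References

[BB18] Baraud, Y., and L. Birgé, 2018, "Rho-estimators revisited: general theory and applications", *Annals of Statistics*, **46**.

[BBS17] Baraud, Y., L. Birgé and M. Sart, 2017, "A new method for estimation and model selection: ρ-estimation", *Inventiones Mathematicae*, **207**.

[BL97] Ben-David, S., and M. Lindenbaum, 1997, "Learning distributions by their density levels: a paradigm for learning without a teacher", *JCSS*, **55**(1), pp. 171-182. Preliminary version in *Proc. EuroCOLT 95*.

[CGK+26] Casacuberta, S., P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos and P. Tankala, 2026, "Agnostic learning by imitating", arXiv:2611.05346.

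[CN19] Cranko, Z., and R. Nock, 2019, "Boosted density estimation remastered", *Proc. ICML*; arXiv:1803.08178.

[F53] Fan, K., 1953, "Minimax theorems", *Proc. National Academy of Sciences*, **39**.

[GE18] Grover, A., and S. Ermon, 2018, "Boosted generative models", *Proc. AAAI*.

[GP24] Gerber, P.R., and Y. Polyanskiy, 2024, "Likelihood-free hypothesis testing", *IEEE Trans. Information Theory*; arXiv:2211.01126.

[ILL89] Impagliazzo, R., L. Levin and M. Luby, 1989, "Pseudo-random generation from one-way functions", *Proc. STOC*.

[KOR00] Kushilevitz, E., R. Ostrovsky and Y. Rabani, 2000, "Efficient search for approximate nearest neighbor in high dimensional spaces", *SIAM J. Comput.*, **30**.

[P95] Polonik, W., 1995, "Measuring mass concentrations and estimating density contour clusters – an excess mass approach", *Annals of Statistics*, **23**.

[RT12] Raghavendra, P., and N. Tan, 2012, "Approximating CSPs with global cardinality constraints using SDP hierarchies", *Proc. SODA*.

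[TZ04] Ta-Shma, A., and D. Zuckerman, 2004, "Extractor codes", *IEEE Trans. Information Theory*, **50**.

[YB99] Yang, Y., and A. Barron, 1999, "Information-theoretic determination of minimax rates of convergence", *Annals of Statistics*, **27**.

## 6 Appendix A: A linear gap for $(\epsilon,\rho)$-closeness

We prove Claim 1 using the standard arguments for the Gilbert–Varshamov and Johnson bounds.

**Proof:** Put $\kappa=\epsilon^2\rho\delta/16$, $q=\lceil(e/\kappa)^2\rceil$ and $K=\lfloor N/q\rfloor$. Consider words of length $K$ over $q$ letters. The fraction of words that agree with a given one in at least $a=\lceil\kappa K\rceil$ places is at most $\binom Kaq^{-a}\le q^{-a/2}$. A greedy choice thus gives at least $q^{\kappa K/2}$ words, any two of which agree in fewer than $\kappa K$ places. Let $\mathcal D$ consist of the uniform distributions on their graphs in $\{1,\dots,K\}\times\{1,\dots,q\}$, with the domain padded to $N$ points.

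Draw the word uniformly. Once the positions of $n$ examples are fixed, there are at most $q^n$ possible samples. For $n\le\kappa K/4$ and large $N$, no rule therefore identifies the word with probability above $1/2$. Members of $\mathcal D$ are at distance at least $0.9$ from one another, so an estimate with error below $0.45$ identifies the word. Hence $\mathrm{est}(\mathcal D,n)\ge1/5$.

Now fix $\mu$ and $r$. If $r\le\rho$, the whole domain is an $(\epsilon,\rho)$-close hypothesis. Otherwise let $F=\{x:r\mu(x)\le1/K\}$. The level of the uniform distribution on a graph $A$ is $A\cap F$. Call $A$ *heavy* if $\mu(A\cap F)>\epsilon$.

Two graphs share $\mu$-measure at most $\kappa/\rho\le\epsilon^2/16$ inside $F$. By inclusion–exclusion, any $\lceil2/\epsilon\rceil$ heavy graphs would cover measure more than $1$. So there are fewer than $3/\epsilon$ heavy graphs.

If the example lies in exactly one heavy graph $A$, the student outputs $A\cap F$. Otherwise it outputs $\emptyset$. It can fail only if the example lies in a heavy graph other than the target. This has probability at most $3\kappa/\epsilon<\delta$. □
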